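# A Short Proof of Finite Termination for Simulation Based Mixed-Integer Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gugat, Leugering, Martin, Schmidt, Sirvent, and Wintergerst proposed a decomposition method for mixed-integer problems with bounded variables and univariate "black-box" equality constraints. For differentiable functions on $\mathbb R$ that are strictly monotonic and strictly convex or concave, with bounded derivative, they proved that it stops with a globally optimal $\varepsilon$-feasible solution or an indication of infeasibility. We give a short, self-contained proof for the unchanged method under the same assumptions. It rests on one elementary inequality, which shows that a new breakpoint is never close to an old one. For a fixed instance, this also gives an explicit bound of $O(\varepsilon^{-1/2})$ iterations, where $\varepsilon$ is the tolerance for the squared distance to the graphs. The argument carries over to $\ell_p$ distances, nondifferentiable functions, and locally optimal subproblem solutions.

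*Mathematics Subject Classification.* 65K05, 90C11, 90C26.

*Key words and phrases.* Mixed-Integer Optimization, Decomposition Method, Piecewise Linear Relaxation, Finite Termination.

## 1. Introduction

Mixed-integer nonlinear problems (MINLPs) are often solved through a sequence of mixed-integer linear problems (MIPs) that relax the nonlinear constraints ever more tightly. This is attractive if a constraint comes from a differential equation or a simulation, since the relaxations can be built from function values and derivatives alone.

Gugat et al. [3] developed such a method for equality constraints given by monotonic functions that are convex or concave. Each graph is enclosed between chords and tangents. After each MIP solve, the point of the graph nearest to the MIP solution becomes a new breakpoint. Their main result [3, Theorem 2] is that this process is finite and correct.

The difficulty is that the algorithm has no explicit rule to keep a new breakpoint away from the old ones. The proof in [3] therefore studies the regions that are cut off. It locates the nearest point between two breakpoints and shows that the MIP solution is removed, which takes an orthogonality argument above the graph and five cases below it. Termination then follows from a convergent subsequence above the graph and an area estimate below it.

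We follow the breakpoints instead of the removed regions and show that they keep their distance automatically. This has three benefits. First, the theorem follows from one short lemma and a count, with no distinction between the two sides of the graph. Second, the count is an explicit iteration bound under the assumptions of [3]. Third, the lemma does not use Euclidean geometry. It thus yields the $\ell_1$ version of the theorem, which is expected but not proved in [3].

Section 2 recalls the problem class and the algorithm and discusses related work. The proof is given in Section 3 and extended in Section 4. Section 5 concludes.

## 2. Problem Statement and Algorithm

Everything in this section, up to the discussion of related work, is the setting of [3] in condensed notation. Given finite bounds $\underline x,\bar x$, let

$$X:=\{x\in\mathbb R^{|\mathcal C|}\times\mathbb Z^{|\mathcal I|}:\ \underline x\le x\le\bar x,\ Ax\ge b\}.$$

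Let $\mathcal D$ be a finite set of pairs $d=(d_1,d_2)$ of indices of continuous variables, and write $x_d=(x_{d_1},x_{d_2})$. The problem is

$$\min_x\ c^\top x\quad\text{s.t.}\quad x\in X,\qquad x_{d_2}=f_d(x_{d_1})\ \text{ for all } d\in\mathcal D. \tag{1}$$

**Assumption 1.** *Each $f_d:\mathbb R\to\mathbb R$ is strictly monotonic, is strictly concave or strictly convex, and has a bounded derivative.*

Let $\Gamma_d$ be the part of the graph of $f_d$ in the box $[\underline x_d,\bar x_d]$. If some $\Gamma_d$ is empty, tightening the bounds already shows that (1) is infeasible. Otherwise $\Gamma_d$ is the graph of $f_d$ over a compact interval $[l_{d_1},u_{d_1}]$. We denote its left and right endpoints by $l_d$ and $u_d$. For $y_d\in\mathbb R^2$, the *subproblem* is

$$\chi_d(y_d):=\min\{\|z-y_d\|_2^2:\ z\in\Gamma_d\}. \tag{2}$$

To describe the relaxation, we fix $d$ and omit it from the notation. Let $S=\{s^0,\dots,s^r\}\subseteq\Gamma$ be a set of *breakpoints*, ordered from $s^0=l$ to $s^r=u$. Let $g$ be the piecewise linear function interpolating them, and let $h_s(t):=s_2+f'(s_1)(t-s_1)$ be the tangent at $s\in S$. For concave $f$, put

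$$P(S):=\{y\in\mathbb R^2:\ l_1\le y_1\le u_1,\ \ g(y_1)\le y_2\le h_s(y_1)\text{ for all }s\in S\}. \tag{3}$$

For convex $f$, the two inequalities for $y_2$ are reversed. In both cases $\Gamma\subseteq P(S)$. The *master problem* is

$$\min_x\ c^\top x\quad\text{s.t.}\quad x\in X,\qquad x_d\in P_d(S_d)\ \text{ for all }d\in\mathcal D. \tag{4}$$

This is the MIP (5) of [3] with its auxiliary variables projected out. Indeed, that model contains the tangent cuts explicitly and describes $g$ by the incremental method [5], with variables $\delta\in[0,1]^r$ and $w\in\{0,1\}^{r-1}$ satisfying $\delta_i\ge w_i\ge\delta_{i+1}$. These constraints say that $\delta=(1,\dots,1,\theta,0,\dots,0)$ with $\theta\in[0,1]$. Hence $s^0+\sum_i\delta_i(s^i-s^{i-1})$ runs exactly through the graph of $g$.

---

**Algorithm 1** (Gugat et al. [3])

**Input:** Problem (1) and $\varepsilon>0$.

1. Set $S_d:=\{l_d,u_d\}$ for all $d\in\mathcal D$.
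2. For $k=0,1,2,\dots$:
   - (a) If (4) is infeasible, return "Problem (1) is infeasible". Otherwise let $y^k$ be an optimal solution of (4).
   - (b) For each $d\in\mathcal D$, compute a solution $z_d^k$ of (2) for $y_d^k$.
   - (c) If $\chi_d(y_d^k)\le\varepsilon$ for all $d\in\mathcal D$, return $y^k$.
   - (d) Insert $z_d^k$ into $S_d$ for every $d$ with $\chi_d(y_d^k)>\varepsilon$.

---

The feasible sets of (2) and (4) are compact, so the required minimizers exist. Ties may be broken arbitrarily.

**Definition 1.** *A feasible point $y$ of a master problem is* $\varepsilon$-feasible *if $\chi_d(y_d)\le\varepsilon$ for all $d\in\mathcal D$. It is a* globally optimal $\varepsilon$-feasible solution *of (1) if, in addition, it is optimal for that master problem and $c^\top y\le c^\top x$ for every feasible point $x$ of (1).*

This is the guarantee of [3]; see Definition 1 and the remarks after Theorem 2 there. As in that paper, an infeasible problem may have an $\varepsilon$-feasible solution, and $y$ is not compared with nearly feasible points that the relaxation has excluded.

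We now relate our argument to earlier work. The closest is the proof in [3] itself. Its Lemma 1(b) contains the observation that a nearest point cannot be strictly smaller, or strictly larger, than the master solution in both coordinates. The proof of its Theorem 2 uses slopes bounded away from zero and infinity to measure a removed rectangle. We use both ideas and prove what we need of them. What we add is the comparison with an arbitrary old breakpoint, which makes the other steps unnecessary.

Later methods of this family treat Lipschitz continuous functions [2, 7]; see also the thesis [8]. In [2], the subproblem is confined to a central part of the current box, so that boxes shrink geometrically. Sundar et al. [9] study chord and tangent relaxations under bisection. The convergence proofs in [2, 9] rely on these refinement rules and do not apply to Algorithm 1.

Deriving termination from a family of separated points in a bounded set is a classical device for cutting-plane methods [1, 4]. Excluding orthants at a point of a monotone boundary is the basis of monotonic optimization [10]. In that setting, Rashwan [6, Theorem 1] also compares the smallest and largest entries of a difference vector before applying a packing argument. We know of no proof for Algorithm 1 that avoids the steps of [3] listed in the introduction. None of the cited results is used below.

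## 3. Convergence Results

Replacing $f_d(t)$ by $\pm f_d(\pm t)$ reflects the plane of $x_d$ in the coordinate axes. This preserves chords, tangents, and $\ell_p$ distances. Whenever we consider a single $d$, we may thus assume that $f=f_d$ is increasing and concave. For $t\in[l_1,u_1]$ we then have

$$0<f(u_1+1)-f(u_1)\le f'(u_1)\le f'(t)\le f'(l_1).$$

Consequently, the number

$$\kappa_d:=\max\bigl\{|f_d'(t)|,\ 1/|f_d'(t)|:\ t\in\{l_{d_1},u_{d_1}\}\bigr\}$$

is finite, and all tangents and chords of $\Gamma$ have slopes in $[1/\kappa,\kappa]$.

The following lemma says that a point of the relaxation can be projected close to a breakpoint only if it is itself close to that breakpoint.

**Lemma 1.** *Under Assumption 1, let $y\in P(S)$ and let $z$ solve the subproblem (2) for $y$. Then*

$$\|y-s\|_\infty\le\kappa\,\|z-s\|_\infty\quad\text{for all }s\in S.$$

*Proof.* By (3), $y$ lies between the graphs of $g$ and $h_s$. Both pass through $s$ and have all their slopes in $[1/\kappa,\kappa]$. Therefore

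$$y_2-s_2=\sigma\,(y_1-s_1)\quad\text{for some }\sigma\in[1/\kappa,\kappa]. \tag{5}$$

So the two entries of $y-s$ have the same sign, and each has absolute value at least $\|y-s\|_\infty/\kappa$.

Suppose that $\|z-s\|_\infty<\|y-s\|_\infty/\kappa$. Then the entries of $y-z=(y-s)-(z-s)$ are both positive or both negative. Move $z$ slightly along $\Gamma$, to the right in the first case and to the left in the second. This is possible because $l_1\le y_1\le u_1$. Since $f$ is continuous and strictly increasing, both $|y_1-z_1|$ and $|y_2-z_2|$ decrease. This contradicts the optimality of $z$. $\square$

We can now prove [3, Theorem 2], together with an iteration bound.

**Theorem 1.** *Under Assumption 1, Algorithm 1 stops in an iteration*

$$k\le\sqrt{2/\varepsilon}\ \sum_{d\in\mathcal D}\kappa_d\,\|u_d-l_d\|_1 .$$

*It either returns a globally optimal $\varepsilon$-feasible solution of (1) or correctly reports that (1) is infeasible.*

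*Proof.* Fix $d$ and suppose that $z=z_d^k$ is inserted into $S$, with $y=y_d^k$. Every old breakpoint $s$ is feasible for (2), so Lemma 1 gives

$$\varepsilon<\chi(y)\le\|y-s\|_2^2\le2\|y-s\|_\infty^2\le2\kappa^2\|z-s\|_\infty^2 .$$

Hence, after $N\ge1$ insertions, each of the $N+1$ gaps between consecutive breakpoints has $\ell_1$ length greater than $\sqrt{\varepsilon/2}/\kappa$. As $f$ is monotonic, these lengths add up to $\|u-l\|_1$. Thus $N\le\sqrt{2/\varepsilon}\,\kappa\,\|u-l\|_1$. Every iteration that does not stop makes an insertion for some $d$, and summing over $d$ proves the bound.

Since $\Gamma_d\subseteq P_d(S_d)$, every master problem is a relaxation of (1). If it is infeasible, so is (1). If $y^k$ is returned, it is $\varepsilon$-feasible by Step 2(c). It also minimizes $c^\top x$ over a set that contains all feasible points of (1). $\square$

This completes the proof, and we add two comments. First, we never had to show that an $\varepsilon$-infeasible master solution is cut off, which is the content of [3, Theorem 1]. It is a by-product: if $y\in P(S\cup\{z\})$, then Lemma 1 for this enlarged set, with $s=z$, gives $y=z$. Second, the bound can be evaluated from the data of Step 1 alone. The existence of worst-case bounds is mentioned in [3], but none is stated there. We do not claim that our constant is optimal.

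## 4. Extensions

The proof of Lemma 1 uses only the slope bounds and an arbitrarily small move that improves both coordinates. It therefore covers three variants at once. Two of them, other norms and nondifferentiable functions, are suggested in [3]. The third is that the subproblems are solved only locally, which is of interest because (2) is nonconvex.

**Theorem 2.** *Let $1\le p\le\infty$, and let each $f_d:\mathbb R\to\mathbb R$ be strictly monotonic and concave or convex. Modify Algorithm 1 as follows.*

- *In the tangents, use any supergradient (concave case) or subgradient (convex case) in place of the derivative.*
- *Let $z_d^k$ be any local minimizer of $\|z-y_d^k\|_p$ over $z\in\Gamma_d$.*
- *In Steps 2(c) and 2(d), use $\|z_d^k-y_d^k\|_p^2$ in place of $\chi_d(y_d^k)$.*

*Choose $\kappa_d$ such that all super- or subgradients of $f_d$ on $[l_{d_1},u_{d_1}]$ have absolute value in $[1/\kappa_d,\kappa_d]$. Then the algorithm stops in an iteration*

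$$k\le\frac{2^{1/p}}{\sqrt\varepsilon}\sum_{d\in\mathcal D}(\kappa_d+1)\,\|u_d-l_d\|_1 .$$

*Its output is correct as in Theorem 1, with $\varepsilon$-feasibility measured by the squared $\ell_p$ distance.*

*Proof.* Again let $f$ be increasing and concave. It is continuous, and its supergradients on $[l_1,u_1]$ lie between $f(u_1+1)-f(u_1)>0$ and $f(l_1)-f(l_1-1)$. So a finite $\kappa$ exists. The slope of a chord lies between supergradients at its ends, and thus in $[1/\kappa,\kappa]$.

The move in the proof of Lemma 1 strictly decreases every $\ell_p$ distance to $y$. Hence the lemma holds for local minimizers $z$. If $z$ is inserted, every old breakpoint $s$ satisfies

$$\sqrt\varepsilon<\|y-z\|_p\le2^{1/p}\bigl(\|y-s\|_\infty+\|z-s\|_\infty\bigr)\le2^{1/p}(\kappa+1)\,\|z-s\|_\infty .$$

The count in the proof of Theorem 1 now gives the bound. The master problems are still relaxations of (1), and a returned point is $\varepsilon$-feasible because $z_d^k\in\Gamma_d$. $\square$

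**Remark 1.** Under Assumption 1, the arcs $\Gamma_d$ have no horizontal tangents. If $f$ is given only on $[l_1,u_1]$, one may occur at an endpoint. For the original Euclidean subproblem, termination still holds in this case.

Let $f$ be concave and differentiable on $[l_1,u_1]$ with $0\le f'\le M$, and let $y,z,s$ be as in Lemma 1. As in (5), we have $y-s=(y_1-s_1)(1,\sigma)$ and $z-s=(z_1-s_1)(1,\rho)$ with $\sigma,\rho\in[0,M]$. The choices $s=l$ and $s=u$ show that $l\le y\le u$. Hence $\varphi(t):=\|(t,f(t))-y\|_2^2$ satisfies $\varphi'(l_1)\le0\le\varphi'(u_1)$. It follows that $\varphi'(z_1)=0$, even if the minimizer $z_1$ is an endpoint. With $\tau=f'(z_1)$, this equation reads

$$(1+\tau\sigma)(y_1-s_1)=(1+\tau\rho)(z_1-s_1).$$

Thus $\|y-s\|_2\le(1+M^2)^{3/2}|z_1-s_1|$. This inequality can replace Lemma 1 in the proof of Theorem 1, with the corresponding change of the constant.

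## 5. Conclusions

For monotonic convex or concave functions, the method of Gugat et al. terminates because its breakpoints cannot accumulate. Seen from any breakpoint, the relaxation lies in a double cone of increasing directions, or of decreasing ones. A nearest point of the graph is never displaced from the master solution in such a direction. These two facts give the theorem, an explicit iteration bound, and the extensions of Section 4. The argument relies on univariate monotonic functions, and we leave open whether it has a multivariate analogue.

## References

[1] B. C. Eaves and W. I. Zangwill. "Generalized cutting plane algorithms." In: *SIAM Journal on Control* 9.4 (1971), pp. 529–542.

[2] J. Grübel, R. Krug, M. Schmidt, and W. Wollner. *A Successive Linear Relaxation Method for MINLPs with Multivariate Lipschitz Continuous Nonlinearities.* 2022. arXiv: 2208.06444.

[3] M. Gugat, G. Leugering, A. Martin, M. Schmidt, M. Sirvent, and D. Wintergerst. "Towards simulation based mixed-integer optimization with differential equations." In: *Networks* 72.1 (2018), pp. 60–83. DOI: 10.1002/net.21812. Statement numbers and comparisons refer to the preprint of September 25, 2017.

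[4] J. E. Kelley, Jr. "The cutting-plane method for solving convex programs." In: *Journal of the Society for Industrial and Applied Mathematics* 8.4 (1960), pp. 703–712.

[5] H. M. Markowitz and A. S. Manne. "On the solution of discrete programming problems." In: *Econometrica* 25.1 (1957), pp. 84–110.

[6] A. Rashwan. *Refined outer-approximation algorithms for monotonic optimisation.* 2026. arXiv: 2608.13694.

[7] M. Schmidt, M. Sirvent, and W. Wollner. "A decomposition method for MINLPs with Lipschitz continuous nonlinearities." In: *Mathematical Programming* 178 (2019), pp. 449–483. DOI: 10.1007/s10107-018-1309-x.

[8] M. Sirvent. *Incorporating Differential Equations into Mixed-Integer Programming for Gas Transport Optimization.* FAU Studies Mathematics & Physics 13. FAU University Press, 2018.

[9] K. Sundar, S. Sanjeevi, and H. Nagarajan. *Sequence of Polyhedral Relaxations for Nonlinear Univariate Functions.* 2020. arXiv: 2005.13445.

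[10] H. Tuy. "Monotonic optimization: problems and solution approaches." In: *SIAM Journal on Optimization* 11.2 (2000), pp. 464–494.
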